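# A Short Proof of Qiana's Finite Axiomatization Theorem, with Three Corrections to the Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiana is a first-order logic of contexts and quoted formulas due to Coumes, Paris, Schwarzentruber and Suchanek. Its main theorem says that its axiom schemas can be exchanged for finitely many axioms without affecting satisfiability. As printed, the theorem is false: we refute it with one sentence and a three-element model. We settle four points of notation and make three corrections to side conditions of the axioms. We then prove the corrected theorem for every theory, and we cover the schema that the original proof omits. The proof takes the terms of the language as the domain of a model, so that the finite axioms say exactly what the schemas say. One lemma then handles all schemas in both directions.

## 1 Introduction

McCarthy (1993) wrote $\mathit{ist}(c,\varphi)$ for the assertion that $\varphi$ holds in the context $c$. Qiana (Coumes et al. 2024, 2025) makes this a first-order formula by replacing $\varphi$ with a term, its *quotation*. Consider a typical inference:

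> *If Juliet believes that everyone trusts everyone, then for any two people she believes that the first trusts the second.*

This inference substitutes values into a quotation. Substitution is an operation of the metalanguage, so Qiana describes it by infinite axiom schemas. Adding these schemas to a theory $H$ gives its *Qiana closure* $H_C$. For use with theorem provers, Coumes et al. also define a theory $H_C^{\mathrm{fin}}$, in which a few utility symbols imitate the metalanguage. Their Theorem 1 states that $H_C$ has a model if and only if $H_C^{\mathrm{fin}}$ has one.

We do not prove the printed statement, because it is false: the finite axioms apply to more objects than the schemas do. With the notation read as in Section 7.1, we prove the following.

1. After three corrections that make the two ranges of application agree, the equivalence holds for every $H$ (Theorem 1).
2. If there is at least one quotable variable, undoing any one correction makes the equivalence fail (Propositions 1 and 2).
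3. For the printed axioms, one direction remains true. The printed closure also has a correct finite axiomatization with different guards (Propositions 3 and 4).

Our proof rests on a choice of domain. If the elements of a model are the terms of the language, variables included, then the utility symbols can denote the very sets and operations that define the schemas. Nothing has to be imitated.

Section 2 reviews earlier work. Sections 3–5 define the corrected closure. Section 6 defines the finite theory and contains the whole proof of the theorem. Section 7 treats the printed axioms, and Section 8 concludes.

## 2 Related Work

The closest work, and the only earlier argument for the theorem that we know, is that of Coumes et al. (2025, Appendix B). We call that article *the source* and keep its axiom numbers. Two of our ingredients come from it: an induction showing that the utility symbols compute correctly, and the pullback of a model to a free algebra. What we remove is the translation between elements of that algebra and the terms in the schemas, together with the axiom-by-axiom verification (Table 1).

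*Table 1. The two arguments.*

| | Source | This paper |
|---|---|---|
| Domain | terms over the elements of a model | terms of the language |
| Utility symbols | new recursions imitating the metalanguage | the sets and operations of the schemas |
| A guarded element | is represented by a term and a valuation | is a term and denotes itself |
| Lemmas | four | two |
| Schemas treated | A1, then A2–A4 by analogy; A11 omitted | all five at once |

Models made of terms go back to Herbrand and to Henkin (1949). Rasiowa and Sikorski (1950) use the variables themselves as individuals. The preservation argument in Lemma 2 is standard in logic without equality (see Casanovas et al. 1996).

Kleene (1952) and Craig and Vaught (1958) show that a recursively enumerable theory in a finite signature with no finite models has a finitely axiomatized conservative extension. Pakhomov and Visser (2019) note that the condition on finite models can be dropped when there is no built-in equality. These results supply some finite theory, but they do not show that a given one is correct. We do not use them.

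## 3 Notations

As in the source, first-order logic has no built-in equality, and $V_\infty$ is an infinite set of variables. A theory is a set of sentences. It is *coherent* if it has a model. A displayed axiom stands for its universal closure. We write $\Gamma\models\varphi$ if $\varphi$ holds in every model of $\Gamma$ under every assignment. A bar denotes a tuple, and for a unary predicate $R$ we abbreviate $R(y_1)\land\dots\land R(y_n)$ to $R(\bar y)$.

## 4 Quoting and Unquoting

Fix base function symbols $F_b$, base predicates $P_b$ including the binary $\mathit{ist}$, and a finite set $V\subseteq V_\infty$ of quotable variables. The signature $S$ adds a unary truth predicate $\mathbb T$ and the following function symbols:

- a symbol $\underline f$ for each $f\in F_b$ and a symbol $\underline p$ for each predicate $p$, of the same arities;
- a constant $\underline x$ for each $x\in V$;
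- binary symbols $\underline\land,\underline\forall$ and unary symbols $\underline\neg,\mathbb Q$.

The symbol $\mathbb Q$ inserts a value into a quotation. Let $\mathcal T$ be the set of $S$-terms. Let $G$ consist of all the $\underline f$, all the $\underline p$, $\underline\land$ and $\underline\neg$. Throughout, $f\in F_b$, $g\in G$, and $x,w$ are distinct members of $V$.

**Definition 1.** The sets $\underline{\mathcal T}_v\subseteq\mathcal Q_v\subseteq\mathcal T$ are generated as follows, where $s$ is any $S$-term:

$$
\begin{aligned}
\underline{\mathcal T}_v\ni t&::=\underline x\mid\mathbb Q(s)\mid\underline f(t_1,\dots,t_n),\\
\mathcal Q_v\ni A&::=\underline x\mid\mathbb Q(s)\mid g(A_1,\dots,A_n)\mid\underline\forall(\underline x,A).
\end{aligned}
$$

**Definition 2.** Unquoting $\varepsilon$ and quoted substitution are defined on all of $\mathcal T$ by

$$
\begin{aligned}
\varepsilon(\mathbb Q(s))&=s,\\
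\varepsilon(\underline f(\bar t))&=f(\varepsilon(t_1),\dots,\varepsilon(t_n)),\\[4pt]
\underline x[\underline x\leftarrow u]&=u,\\
g(\bar t)[\underline x\leftarrow u]&=g(t_1[\underline x\leftarrow u],\dots,t_n[\underline x\leftarrow u]),\\
\underline\forall(\underline w,t)[\underline x\leftarrow u]&=\underline\forall(\underline w,t[\underline x\leftarrow u]).
\end{aligned}
$$

In all other cases they leave the term unchanged.

## 5 Defining the Qiana Closure

There are five infinite schemas:

$$
\begin{aligned}
&\mathbb T(\underline p(\bar t))\leftrightarrow p(\varepsilon(t_1),\dots,\varepsilon(t_n))&&\text{(A1)}\\
&\mathbb T(A\mathbin{\underline\land}B)\leftrightarrow(\mathbb T(A)\land\mathbb T(B))&&\text{(A2)}\\
&\mathbb T(\underline\neg A)\leftrightarrow\neg\mathbb T(A)&&\text{(A3)}\\
&\mathbb T(\underline\forall(\underline x,A))\leftrightarrow\forall z.\,\mathbb T(A[\underline x\leftarrow\mathbb Q(z)])&&\text{(A4)}\\
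&\forall c.\,\big(\mathit{ist}(c,\underline\forall(\underline x,A))\to\forall z.\,\mathit{ist}(c,A[\underline x\leftarrow\mathbb Q(z)])\big)&&\text{(A11)}
\end{aligned}
$$

**Range:** $p\in P_b$; $t_i\in\underline{\mathcal T}_v$; $A,B\in\mathcal Q_v$; $c,z$ are distinct variables not occurring in $A$.

The remaining axioms, A5–A10, are six fixed $S$-sentences. They close each $\mathit{ist}(c,\cdot)$ under classically valid rules for $\underline\land$ and $\underline\neg$: conjunction elimination, commutativity, double negation, associativity, distributivity and disjunctive syllogism. Their content plays no part in the proof of Theorem 1.

**Definition 3.** The Qiana closure of an $S$-theory $H$ is $H_C=H\cup\text{A1–A11}$.

## 6 Finite Axiomatization

### 6.1 Utility Symbols

The signature $S'$ adds to $S$ fresh predicates $=$, $\mathit{Term}$, $\mathit{Wft}$ and fresh function symbols $E$, $\mathit{Sub}$. Axioms A12–A16 say that $=$ is an equivalence relation respected by every symbol of $S'$. In the axioms below, $y,y_i,u,c,z$ are distinct variables.

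The first group transcribes Definition 1:

$$
\begin{aligned}
&\mathit{Term}(\mathbb Q(y))&&\text{(A17)}\\
&\mathit{Term}(\underline x),\quad\mathit{Term}(\bar y)\to\mathit{Term}(g(\bar y)),\quad\mathit{Term}(y)\to\mathit{Term}(\underline\forall(\underline x,y))&&\text{(A18)}\\
&\mathit{Wft}(\mathbb Q(y)),\quad\mathit{Wft}(\underline x),\quad\mathit{Wft}(\bar y)\to\mathit{Wft}(\underline f(\bar y))&&\text{(A19–A21)}
\end{aligned}
$$

The second group transcribes cases of Definition 2:

$$
\begin{aligned}
&E(\mathbb Q(y))=y&&\text{(A22)}\\
&\mathit{Term}(\bar y)\to E(\underline f(\bar y))=f(E(y_1),\dots,E(y_n))&&\text{(A23)}\\
&\mathit{Term}(\bar y)\to E(\underline p(\bar y))=\underline p(\bar y)&&\text{(A24)}\\
&E(r)=r\quad\text{for }r\text{ each of }\ y_1\mathbin{\underline\land}y_2,\ \ \underline\forall(y_1,y_2),\ \ \underline\neg y,\ \ \underline x&&\text{(A25–A28)}\\
&\mathit{Term}(u)\to\mathit{Sub}(\underline x,\underline x,u)=u&&\text{(A29)}\\
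&\mathit{Term}(u)\to\mathit{Sub}(\underline w,\underline x,u)=\underline w&&\text{(A30)}\\
&\mathit{Term}(\bar y)\to\mathit{Sub}(g(\bar y),\underline x,u)=g(\mathit{Sub}(y_1,\underline x,u),\dots,\mathit{Sub}(y_n,\underline x,u))&&\text{(A31)}\\
&\mathit{Term}(y)\land\mathit{Term}(u)\to\mathit{Sub}(\underline\forall(\underline x,y),\underline x,u)=\underline\forall(\underline x,y)&&\text{(A32)}\\
&\mathit{Term}(y)\land\mathit{Term}(u)\to\mathit{Sub}(\underline\forall(\underline w,y),\underline x,u)=\underline\forall(\underline w,\mathit{Sub}(y,\underline x,u))&&\text{(A33)}\\
&\mathit{Term}(u)\to\mathit{Sub}(\mathbb Q(y),\underline x,u)=\mathbb Q(y)&&\text{(A34)}
\end{aligned}
$$

Let $H_{\mathrm{tools}}$ consist of A12–A34.

### 6.2 Finite Counterparts of the Schemas

Each infinite schema has a *counterpart* $\gamma(\bar y)\to\beta(\bar y)$, with the following guard and body.

| | Guard $\gamma$ | Body $\beta$ |
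|---|---|---|
| A1$^{\rm fin}$ | $\mathit{Wft}(\bar y)$ | $\mathbb T(\underline p(\bar y))\leftrightarrow p(E(y_1),\dots,E(y_n))$ |
| A2$^{\rm fin}$ | $\mathit{Term}(y_1)\land\mathit{Term}(y_2)$ | $\mathbb T(y_1\mathbin{\underline\land}y_2)\leftrightarrow(\mathbb T(y_1)\land\mathbb T(y_2))$ |
| A3$^{\rm fin}$ | $\mathit{Term}(y)$ | $\mathbb T(\underline\neg y)\leftrightarrow\neg\mathbb T(y)$ |
| A4$^{\rm fin}$ | $\mathit{Term}(y)$ | $\mathbb T(\underline\forall(\underline x,y))\leftrightarrow\forall z.\,\mathbb T(\mathit{Sub}(y,\underline x,\mathbb Q(z)))$ |
| A11$^{\rm fin}$ | $\mathit{Term}(y)$ | $\forall c.\,\big(\mathit{ist}(c,\underline\forall(\underline x,y))\to\forall z.\,\mathit{ist}(c,\mathit{Sub}(y,\underline x,\mathbb Q(z)))\big)$ |

**Range:** $p\in P_b$, $x\in V$.

**Definition 4.** The theory $H_C^{\mathrm{fin}}$ consists of $H$, A5–A10, $H_{\mathrm{tools}}$ and the counterparts. It is finite when $H$, $F_b$ and $P_b$ are finite.

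### 6.3 Correctness

**Theorem 1.** *Let $H$ be any $S$-theory, and let $H_C$ and $H_C^{\mathrm{fin}}$ be the corrected theories of Definitions 3 and 4. Then $H_C^{\mathrm{fin}}\models H_C$, and $H_C$ is coherent if and only if $H_C^{\mathrm{fin}}$ is coherent.*

**Corollary 1.** *These two theories entail the same $S$-sentences.*

*Proof.* For an $S$-sentence $\varphi$, use the theorem with $H\cup\{\neg\varphi\}$ in place of $H$. ∎

### 6.4 Proof of Finite Axiomatization

Fix a counterpart $\gamma(\bar y)\to\beta(\bar y)$. Call a tuple $\bar t$ of $S$-terms *admissible* if it lies in the range of the corresponding schema. Write $\beta_{\bar t}$ for the instance of that schema at $\bar t$, before universal closure. The bound variables $c,z$ are always chosen outside $\bar t$.

**Lemma 1.** *If $\bar t$ is admissible, then $H_{\mathrm{tools}}\models\gamma(\bar t)\land(\beta(\bar t)\leftrightarrow\beta_{\bar t})$.*

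*Proof.* By induction on Definition 1, A17–A21 give $\mathit{Term}(A)$ for $A\in\mathcal Q_v$ and $\mathit{Wft}(t)$ for $t\in\underline{\mathcal T}_v$. This proves $\gamma(\bar t)$. Since $\underline{\mathcal T}_v\subseteq\mathcal Q_v$ and $\mathbb Q(z)\in\mathcal Q_v$, it also discharges every guard needed below.

Induction on the same definition gives

$$E(t)=\varepsilon(t),\qquad\mathit{Sub}(A,\underline x,\mathbb Q(z))=A[\underline x\leftarrow\mathbb Q(z)].$$

Indeed, in each case an axiom unfolds the left side just as Definition 2 unfolds the right side. For $t$ of the form $\mathbb Q(s)$, $\underline f(\ldots)$, $\underline x$, the axioms are A22, A23, A28. For $A$ of the form $\underline x$, $\underline w$, $g(\ldots)$, $\underline\forall(\underline x,B)$, $\underline\forall(\underline w,B)$, $\mathbb Q(s)$, they are A29–A34, in this order.

Replacing left sides by right sides turns $\beta(\bar t)$ into $\beta_{\bar t}$. By A12–A16 the two formulas are equivalent. ∎

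**Definition 5.** A *term structure* is an $S'$-model with domain $\mathcal T$ in which:

- each function symbol of $S$ acts by forming terms, and $=$ is identity;
- $\mathit{Term}$ is $\mathcal Q_v$, $\mathit{Wft}$ is $\underline{\mathcal T}_v$, and $E$ is $\varepsilon$;
- $\mathit{Sub}(t,s,u)$ is $t[s\leftarrow u]$ if $s$ is a quoted variable, and $t$ otherwise.

The predicates of $S$ may be interpreted in any way.

Every term structure satisfies $H_{\mathrm{tools}}$: identity is a congruence, A17–A21 are the productions of Definition 1, and the equations of A22–A34 are cases of Definition 2. Under the assignment $\mathrm{id}$ that sends each variable to itself, every $S$-term denotes itself.

**Lemma 2.** *Let $M$ be an $S$-model with domain $D$, and let $\sigma:V_\infty\to D$ be surjective. Then some term structure $N$ satisfies the same $S$-sentences as $M$.*

*Proof.* Let $h(t)$ be the value of $t$ in $M$ under $\sigma$. Let a predicate of $S$ hold of $\bar t$ in $N$ exactly when it holds of $h(\bar t)$ in $M$. Then, for every $S$-formula $\varphi$ and every assignment $\tau$,

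$$N,\tau\models\varphi\iff M,h\circ\tau\models\varphi.$$

This follows by induction on $\varphi$. The atomic case holds because $h$ commutes with the function symbols of $S$. The connectives are immediate, and the quantifier case holds because $h$ is surjective. ∎

*Proof of Theorem 1.* Both theories contain $H$ and A5–A10. By Lemma 1, each counterpart together with $H_{\mathrm{tools}}$ entails every instance of its schema. Hence $H_C^{\mathrm{fin}}\models H_C$.

Conversely, let $M\models H_C$. Enlarging $V_\infty$ only adds copies of axioms with renamed variables, so we may assume that $V_\infty$ maps onto the domain of $M$. Lemma 2 gives a term structure $N\models H_C\cup H_{\mathrm{tools}}$.

Suppose that elements $\bar t$ of $N$ satisfy the guard of a counterpart. By Definition 5 they form an admissible tuple of terms, so $N,\mathrm{id}\models\beta_{\bar t}$. Lemma 1 gives $N,\mathrm{id}\models\beta(\bar t)$. Since $\bar t$ denotes itself, the body holds of the elements $\bar t$. Hence $N\models H_C^{\mathrm{fin}}$. ∎

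## 7 Additional Remarks: The Printed Axioms

### 7.1 Differences from the Source

We read four points of the source's notation as follows.

- **(a)** A1 is not applied to $\mathbb T$. The source says that $\mathbb T$ is never quoted and excludes it from A1$^{\rm fin}$.
- **(b)** In A1, unquoting leaves $\underline x$ unchanged, as $E$ does in A28. Otherwise A1 would include $\forall x.\,(\mathbb T(\underline p(\underline x))\leftrightarrow p(x))$, which makes $p$ constant.
- **(c)** Substitution and A31 pass through the symbols of $G$, including the quoted connectives, as in the source's Example 6.
- **(d)** The bound variables in A4 and A11 do not capture variables of $A$.

By the *printed* closure and the *printed* finite theory we mean those of the source under this reading. We have made three corrections to them.

- **(C1)** The printed A18 closes $\mathit{Term}$ under all function symbols of $S'$, and the printed A34 has the extra guard $\mathit{Term}(y)$. We restrict A18 to the grammar of $\mathcal Q_v$ and drop that guard.
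- **(C2)** In the printed ranges, the argument of $\mathbb Q$ is a variable of $V$ or another quotation. A term in these ranges therefore has at most $|V|$ variables. We allow any term as argument. The source's own proof also takes as many variables as it needs.
- **(C3)** The printed A11 ranges only over quotations of well-formed formulas, which are variable-free terms. We let it range over $\mathcal Q_v$, as A4 does. This permits the second instantiation in the example of Section 1.

Thus the printed closure is a subset of $H_C$.

### 7.2 Why the Corrections Are Needed

**Proposition 1.** *Let $H=\{\exists y.\,(\neg\mathbb T(y)\land\neg\mathbb T(\underline\neg y))\}$. Then $H_C$ and the printed closure are coherent, but the printed finite theory is not.*

*Proof.* In the printed finite theory, A17 gives $\mathit{Term}(\mathbb Q(y))$, and A18 for the symbol $E$ gives $\mathit{Term}(E(\mathbb Q(y)))$. By A22 and A16,

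$$\forall y.\,\mathit{Term}(y).\tag{$*$}$$

Now A3$^{\rm fin}$ contradicts $H$.

For a model of $H_C$, take the domain $\{0,1,2\}$. Let $\mathbb T$ hold only of $1$, and let all base predicates be false. Let $\underline\neg$ exchange $0$ and $1$ and fix $2$. Let $\underline\land$ be the minimum and $\underline\forall$ the second projection. Let every other function symbol be constantly $0$.

By induction, each $A\in\mathcal Q_v$ has its value in $\{0,1\}$, and $A[\underline x\leftarrow\mathbb Q(z)]$ has the same value. This gives A2–A4. Both sides of A1 are false, and A5–A11 hold because $\mathit{ist}$ is empty. The element $2$ witnesses $H$. ∎

This refutes the printed theorem, and it does so without relying on readings (b)–(d). It also shows that Theorem 1 fails if only C1 is undone. The other two corrections are treated in Appendix A.

**Proposition 2.** *Assume $V\neq\emptyset$. If either C2 or C3 is undone, there is a one-sentence theory $H$ whose closure is coherent while $H_C^{\mathrm{fin}}$ is not.*

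### 7.3 What Remains True

**Proposition 3.** *For every $H$, the printed finite theory entails the printed closure. Hence, if the former is coherent, so is the latter.*

*Proof.* The derivation of $(*)$ does not use $H$. The formula $(*)$ implies our A18 and discharges the extra guard of A34. So the printed finite theory entails $H_C^{\mathrm{fin}}$, and therefore $H_C$ by Theorem 1. ∎

One can also keep the printed closure and change only the finite side.

**Proposition 4.** *If $H$, $F_b$ and $P_b$ are finite, then changing the guards of the counterparts and adding finitely many Horn clauses for the new guards turns $H_C^{\mathrm{fin}}$ into a finite theory that entails the same $S$-sentences as the printed closure.*

Appendix B derives this from the same two lemmas.

## 8 Conclusion

Once the guards of Qiana's finite axioms describe exactly the ranges of its schemas, correctness follows from one comparison lemma and the standard term model. The printed guards admit more than the printed ranges. A prover that uses them finds every consequence of the printed closure, but it can also prove $S$-sentences that are not consequences.

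## Appendix A. Proof of Proposition 2

In each case we build a term structure that satisfies the narrowed schemas and A5–A10, but falsifies one instance $\psi$ of our schemas. By Theorem 1, $H=\{\neg\psi\}$ is then as required.

Given the base predicates of a term structure, define $\mathbb T$ by using the bodies of A1$^{\rm fin}$–A4$^{\rm fin}$ as defining clauses for arbitrary terms. Make $\mathbb T$ false where no clause applies. This is a recursion on the number of occurrences of $\underline\land,\underline\neg,\underline\forall$ outside any $\mathbb Q$, a number that substituting $\mathbb Q(s)$ for $\underline x$ does not change. By Lemma 1, an instance $\beta_{\bar t}$ holds under an assignment exactly when the body holds of the values of $\bar t$. So the resulting structure satisfies A1–A4.

**Undoing C2.** Let $k=|V|$ and

$$B=\mathbb Q(y_0)\mathbin{\underline\land}(\cdots\mathbin{\underline\land}\mathbb Q(y_k)),$$

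with distinct variables $y_0,\dots,y_k$. Make all base predicates false, so that A5–A11 hold. Run the recursion with one exception: give $\mathbb T(\underline\neg B)$ the same value as $\mathbb T(B)$. The only clause that fails is the body of A3$^{\rm fin}$ at $B$, so our instance of A3 at $B$ is false.

A term of $\mathcal Q_v$ that takes the value $B$ must have the form $\mathbb Q(s_0)\mathbin{\underline\land}(\cdots\mathbin{\underline\land}\mathbb Q(s_k))$, where $s_i$ takes the value $y_i$. In a term structure, only a variable can take a variable as its value. Hence the $s_i$ are $k+1$ distinct variables, and the term lies outside the narrowed range. All narrowed instances therefore hold.

**Undoing C3.** Choose $x\in V$ and a variable $y$, and let $A=\underline{\mathit{ist}}(\underline x,\mathbb Q(y))$. Regard terms as propositional formulas in $\underline\land,\underline\neg$, whose atoms are the terms not headed by these symbols. Let $\mathit{ist}(c,t)$ hold exactly when $t$ is true under the valuation whose only true atom is $\underline\forall(\underline x,A)$. Make the other base predicates false, and define $\mathbb T$ by the recursion with no exception.

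A5–A10 hold because their rules are classically valid. The printed A11 holds vacuously: a variable-free term headed by $\underline\forall$ denotes itself and is a false atom. Our instance of A11 at $A$ fails under $\mathrm{id}$, since $\underline\forall(\underline x,A)$ is true and every $\underline{\mathit{ist}}(\mathbb Q(s),\mathbb Q(y))$ is false. ∎

## Appendix B. Proof of Proposition 4

Let $\bar v$ list $V$, and choose $y,y_i,c,z$ outside $V$. The printed ranges are subsets of ours. They are defined by a finite grammar (the source's Definitions 2 and 3) with productions $X::=r(X_1,\dots,X_m)$, where $r(y_1,\dots,y_m)$ is an $S$-term whose other variables lie in $V$.

For each nonterminal $X$, add a predicate $R_X$ of arity $1+|V|$. For each production, add the clause

$$R_{X_1}(y_1,\bar v)\land\dots\land R_{X_m}(y_m,\bar v)\to R_X(r(\bar y),\bar v).$$

In each counterpart, replace the guard on $y_i$ by $R_X(y_i,\bar v)$, where $X$ is the printed range of that argument. Call the resulting finite theory $K$.

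By induction on the grammar, $K\models R_X(t,\bar v)$ for every $t\in X$. By Lemma 1, $K$ therefore entails the printed closure.

Conversely, let $M$ be a model of the printed closure. After enlarging $V_\infty$ if necessary, take the term structure $N$ of Lemma 2. Let $R_X(a,\bar s)$ hold when $a$ is the value of some $t\in X$ under $\bar v\mapsto\bar s$. The new clauses hold because each $X$ is closed under its productions.

If $\bar a,\bar s$ satisfy a new guard, then $\bar a$ is the value under $\bar v\mapsto\bar s$ of a tuple $\bar t$ in the printed range. The instance $\beta_{\bar t}$ holds under this assignment, so by Lemma 1 the body holds of $\bar a$. Thus $N$ expands to a model of $K$ that satisfies the same $S$-sentences as $M$. ∎
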